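# The Curse of Dimensionality for Hard Constraint Violation in Continuum-armed Bandit with Time-varying Smooth Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods allow bandit algorithms to handle nonconvex constraints. For the squared exponential (SE) kernel, their violation bounds grow with a power of the horizon $T$ that does not depend on the dimension $d$. We show that this property is lost when the constraints vary with time and violations cannot cancel. We consider constraint sequences on $[0,1]^d$ that are fixed in advance, share a feasible point, and are observed exactly at one point per round. If only the positive part of the constraint is observed, the minimax violation is $T^{[1-\min\{\nu,2\}/d]^+}$ up to logarithmic factors, for Matérn-$\nu$ constraints ($\nu\ne1,2$) and SE constraints ($\nu=\infty$). If the signed value is observed, violation $\tilde\Omega(T^{1-3/(d+1)})$ is still unavoidable, even for i.i.d. quadratic constraints. In that model the exact exponent remains open for $\nu>2$ and $d\ge3$. For $d\ge4$, our violation rate is compatible with regret $\tilde O(\sqrt{T\gamma_T})$ on arbitrary kernel rewards of bounded norm. Finally, for SE constraints with no common feasible point and $d\ge2$, the violation in excess of the best point has minimax exponent exactly $d/(d+2)$ under both kinds of feedback. The upper bounds combine Thompson sampling with minimax duality and do not give efficient algorithms.

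## 1 Introduction

In a continuum-armed bandit, a player selects a point $x_t$ from a compact set $\mathcal X$ in each of $T$ rounds and learns the reward only at that point. Performance is measured by the regret

$$R_T=\sum_{t=1}^T[f^t(x^*)-f^t(x_t)]$$

against a fixed benchmark $x^*$. The Bayesian approach replaces convexity of the reward by membership in a reproducing kernel Hilbert space (RKHS) (Srinivas et al., 2010; Chowdhury and Gopalan, 2017). Its guarantees depend on the information gain $\gamma_T$ of the kernel. For the SE kernel, $\gamma_T$ is polylogarithmic, so the dimension does not affect the power of $T$.

Shi and Eryilmaz (2022) brought this approach to long-term constraints, as an alternative to online convex optimization (OCO). Their constraints may be nonconvex but must have a fixed mean, whereas OCO permits a new convex constraint in every round. They also observed that a penalty vanishing on feasible points amplifies fluctuations of the constraint. For noisy constraints they therefore used a linear penalty, under which slack in one round cancels violation in another.

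In this paper, we ask what is possible when constraints are both nonconvex and time-varying, and cancellation is not allowed. The metric is the *hard constraint violation* (hard CV), which for one constraint is $V_T^+=\sum_t[g^t(x_t)]^+$. We call the feedback *signed* if the player sees $g^t(x_t)$, and *clipped* if it sees only $[g^t(x_t)]^+$. Observations are exact and the sequence is fixed in advance. The first three contributions below assume that some point is feasible in every round.

- We show that hard CV suffers from the curse of dimensionality even for i.i.d. quadratic constraints, and likewise for the SE kernel. Every algorithm incurs $\tilde\Omega(T^{1-2/d})$ with clipped feedback and $\tilde\Omega(T^{1-3/(d+1)})$ with signed feedback (Section 4).
- For constraints with $\beta\le2$ derivatives, we achieve hard CV $\tilde O(T^{[1-\beta/d]^+})$ from clipped feedback, for any number of constraints and without Slater's condition. This matches the clipped lower bounds, so in that model smoothness beyond two derivatives does not improve the exponent (Section 5).
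- When $d\ge2\beta$, and in particular whenever $d\ge4$, one algorithm attains this hard CV together with regret $\tilde O(\sqrt{T\gamma_T})$ on arbitrary rewards of bounded RKHS norm (Section 5).
- Without a common feasible point, we study the hard CV in excess of the best fixed point. For one SE constraint and $d\ge2$, its minimax exponent is $d/(d+2)$ under both kinds of feedback (Section 6).

### 1.1 Related Works

#### 1.1.1 Online Convex Optimization with Long-term Constraints

Mahdavi et al. (2012) studied long-term constraints in OCO, including a model where only the largest constraint value is reported. Yuan and Lamperski (2018) and Guo et al. (2022a) considered violation without cancellation. For arbitrary convex constraints and full information, Sinha and Vaze (2024) obtained regret $O(\sqrt T)$ and hard CV $\tilde O(\sqrt T)$; see also Yu et al. (2026). With arbitrary constraints, the benchmark is taken to be feasible in every round, because one that is feasible only on average cannot be matched (Mannor et al., 2009). We follow this convention.

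#### 1.1.2 Constrained Bayesian Optimization and Kernelized Bandits

For a fixed RKHS constraint observed with noise, Zhou and Ji (2022) bounded the signed violation by $\tilde O(\gamma_T\sqrt T)$, and Guo et al. (2022b) did the same for hard CV. Two further baselines follow by treating $-g^t$ as a reward. Noise-free GP-UCB has constant regret for the SE kernel (Iwazaki, 2025). Arbitrary RKHS rewards admit regret $\tilde O(\sqrt{T\gamma_T})$, which is optimal up to logarithms for SE and Matérn kernels (Zhang et al., 2026; Iwazaki, 2026). Table 1 shows that time variation and the absence of cancellation are each harmless to the exponent when they occur alone. We know of no earlier bounds for their combination with RKHS constraints.

| | $g^t$ | Feedback | Metric | Rate |
|---|---|---|---|---|
| Shi and Eryilmaz (2022) | Fixed | Noisy | Signed sum | $\tilde O(T^{3/4})$ |
| Guo et al. (2022b) | Fixed | Noisy | Hard CV | $\tilde O(\sqrt T)$ |
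| Iwazaki (2025) | Fixed | Signed | Hard CV | $O(1)$ |
| Zhang et al. (2026) | Arbitrary | Signed | Signed sum | $\tilde O(\sqrt T)$ |
| This work | Arbitrary | Clipped | Hard CV | $\tilde\Theta(T^{1-2/d})$ |
| This work | Arbitrary | Signed | Hard CV | $\tilde\Omega(T^{1-3/(d+1)})$, $\tilde O(T^{1-2/d})$ |
| This work | Arbitrary | Either | Excess hard CV | $T^{d/(d+2)+o(1)}$ |

Table 1: Violation of one SE constraint in dimension $d\ge2$. All rows except the last assume a common feasible point.

## 2 Preliminaries on Bayesian Approaches

Throughout, $\mathcal X=[0,1]^d$ and $T$ is known and sufficiently large. The symbols $O$, $\lesssim$ and $\gtrsim$ hide constants that depend on $d$ and the function classes. A tilde also hides powers of $\log T$.

Let $k$ be a kernel with $k(x,x)\le1$, RKHS norm $\|\cdot\|_k$ and features $k_x=k(x,\cdot)$. Its information gain is $\gamma_T=\sup\frac12\log\det(I+K_T)$, taken over all kernel matrices $K_T$ of $T$ points. We use the following standard facts (Kanagawa et al., 2018). Derivatives of every order are bounded on the unit ball of the SE kernel. The Matérn-$\nu$ RKHS is the Sobolev space of order $\nu+d/2$, which embeds in the Hölder space $C^{\min\{\nu,2\}}$ for $\nu\ne1,2$.

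Our upper bounds use the information-theoretic analysis of Russo and Van Roy (2016). We transfer it to arbitrary sequences by minimax duality, as in Bubeck et al. (2015). Fix a finite action set $\mathcal Z\subset\mathcal X$ and a finite observation alphabet. An *instance* specifies a target $Z\in\mathcal Z$ and the functions of all rounds, which determine the law of each observation. A *prior* is a finitely supported distribution on instances.

**Algorithm 1** Thompson Sampling

```
Input: a prior on instances.
for t = 1, ..., T do
    Compute the posterior distribution of Z given the history.
    Draw x_t from this distribution, play it, and record the observation.
end for
```

Write $\mathcal H_t$ for the history after round $t$. Let $I_t$ be the mutual information between $Z$ and the action and observation of round $t$, under the posterior given $\mathcal H_{t-1}$.

**Lemma 1.**

1. *Every policy satisfies $\mathbb E[\sum_{s\ge t}I_s\mid\mathcal H_{t-1}]\le\log|\mathcal Z|$.*
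2. *Consider a bounded loss. If for every prior some policy has expected loss at most $v$, then one randomized policy has expected loss at most $v$ on every instance.*
3. *Suppose $\|f^t\|_k\le1$ and each observation includes a $\{-2,2\}$-valued variable with mean $f^t(x_t)$. Then Algorithm 1 satisfies*
$$\mathbb E\sum_t[f^t(Z)-f^t(x_t)]\le4\sqrt{T\gamma_T(2\log|\mathcal Z|+1)}.$$

*Proof.* These facts are standard. See Section A of the Supplementary Material. □

## 3 Problem Setup

Before play begins, an adversary fixes rewards $f^t$ and constraints $g_1^t,\dots,g_m^t$ for every round. Define

$$c^t(x)=\max\{0,g_1^t(x),\dots,g_m^t(x)\},\qquad V_T^+=\sum_{t=1}^Tc^t(x_t).$$

The signed violation $\|[\sum_t\mathbf g^t(x_t)]^+\|$ is at most $\sqrt m\,V_T^+$. Signed feedback reveals every $g_j^t(x_t)$, and clipped feedback reveals only $c^t(x_t)$.

**Assumption 1.** *Some point $x$ satisfies $c^t(x)=0$ for all $t$.*

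The benchmark $x^*$ maximizes $\sum_tf^t$ among such points. Our regret bound also needs the following.

**Assumption 2.** *$\|f^t\|_k\le1$, and the map $x\mapsto k_x$ is Hölder continuous. The observed reward lies in $[-2,2]$ and has conditional mean $f^t(x_t)$.*

Both applications of Shi and Eryilmaz (2022) have versions of this form.

**Hyperparameter Tuning:** Each training run has its own deadline, and its running time depends on the hyperparameters and a fresh seed. Then $V_T^+$ is the total overtime.

**Data Rate Allocation:** Electricity prices change between periods, and spending above a per-period cap is charged without a refund for unused budget. A bill that lists only the overage gives clipped feedback.

## 4 Limits of Penalty Approaches and of Arbitrary Algorithms

Our lower bounds use one constraint, zero rewards, and i.i.d. quadratic functions. By averaging, each bound also holds for some fixed sequence.

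Call a class of functions *rich* if the following holds for each $T$. There are a number $a_T\ge1/\mathrm{polylog}\,T$ and a function $w_T$ with $|w_T-1|\le1/T$, such that the class contains $a_Tw_TP$ for every polynomial $P$ of degree at most two with coefficients in $[-1,1]$. Hölder and Matérn balls are rich with $w_T=1$. The SE ball is also rich (Section B.1).

The known factor $a_Tw_T$ does not change the information in the feedback. It therefore suffices to treat quadratics whose coefficients are bounded in terms of $d$.

A penalty that vanishes on feasible points depends only on $[g^t]^+$, so we begin with clipped feedback.

**Proposition 1.** *For a rich class and clipped feedback, every algorithm has $\mathbb EV_T^+=\tilde\Omega(T^{1-2/d})$ on some i.i.d. sequence satisfying Assumption 1.*

*Proof.* Let $r=(2T)^{-1/d}/3$. Choose at least $2T$ disjoint open balls of radius $3r/2$ with centers in $\mathcal X$. For a center $z$, draw in every round

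$$g(x)=r^2\Big(1-4\Big\|\frac{x-z}{W}-e\Big\|^2\Big),$$

where $e$ is a uniform unit vector and $\log W$ is independent and uniform on $[\log r,\log(2\sqrt d)]$. The coefficients are bounded because $W\ge r$. Also $g(z)<0$.

A positive value requires $\|x-z\|/W\in(1/2,3/2)$. If $x$ is outside the ball around $z$, this interval lies within the range of $\|x-z\|/W$. By invariance under scaling and rotation, $[g(x)]^+$ then has a law $P$ that depends on neither $x$ nor $z$. Its mean is $\gtrsim r^2/\log T$.

Feed the algorithm i.i.d. samples from $P$. It enters at most $T$ balls, so some ball is entered with probability at most $1/2$. On the instance centered at that ball, the run has the same law until the first entry. Each $x_t$ is thus outside the ball with probability at least $1/2$, and $\mathbb EV_T^+\gtrsim Tr^2/\log T$. □

In this instance, the negative values of $g$ carry information about $z$. One might hope that algorithms using them avoid the problem. The next theorem shows that they do not.

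**Theorem 1.** *For a rich class and signed feedback, every algorithm has*

$$\mathbb EV_T^+=\tilde\Omega\big(T^{1-3/(d+1)}\big)$$

*on some i.i.d. sequence satisfying Assumption 1.*

*Proof.* See Section B of the Supplementary Material. □

Each constraint in the proof forbids a thin random slab. We remove the slabs that cover a hidden point and reweight nearby slabs so that many moments are unchanged. The modification is then almost invisible from every distant query. Hiding structure by matching moments is familiar from statistical query lower bounds (Diakonikolas et al., 2017).

**Remark 1.** *The exponent in Theorem 1 exceeds $1/2$ for $d\ge6$ and tends to one. Quadratics are linear in $D=\binom{d+2}2$ features. Hence linear bandits on general action sets, with time-varying linear constraints, admit no hard CV bound $C(D)\,T^{1-\epsilon}$ with $\epsilon>0$ independent of $D$.*

## 5 Constraints with a Common Feasible Point

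Our upper bound needs only one-sided smoothness.

**Assumption 3.** *For a known $\beta\in(0,2]$, each $c=c^t$ takes values in $[0,1]$ and has the following property. For every $x$ there is a vector $v$ with $\|v\|\le1$ such that*

$$c(y)\ge c(x)+\langle v,y-x\rangle-\|y-x\|^\beta\quad\text{for all }y\in\mathcal X.\tag{1}$$

Property (1) holds on the unit ball of $C^\beta$ and is preserved by maxima. After a constant rescaling, Assumption 3 therefore covers any number of SE constraints with $\beta=2$. It covers Matérn constraints with $\beta=\min\{\nu,2\}$ for $\nu\neq1,2$.

**Theorem 2.** *Suppose Assumptions 1 and 3 hold and the feedback is clipped.*

*(a) There is an algorithm with $\mathbb EV_T^+=O\big(T^{[1-\beta/d]^+}\log^4T\big)$.*

*(b) If Assumption 2 also holds, there is an algorithm with $\mathbb ER_T=O(1+\sqrt{T\gamma_T\log T})$ that, for every $\delta\in(0,1)$, satisfies*

$$V_T^+=O\Big(T^{\max\{1/2,\,1-\beta/d\}}\log^{5/2}T\,\log(T/\delta)\Big)$$

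*with probability at least $1-\delta$. The constants do not depend on $m$.*

*Proof.* See Section C of the Supplementary Material. □

### 5.1 Why Two Derivatives Help

Take $\beta=2$. Observing a violation of size $h$ rules out only a ball of radius about $h$, because the slope is unknown and changes in the next round. Direct elimination therefore needs about $h^{-d}$ such observations.

Our proof compares distributions instead. Among any $Ch^{-d/2}$ candidate points, one is approximately a convex combination of at most $d+2$ others. If the candidate with the largest weight is feasible, the violation at the combination must be smaller than at the remaining candidates. So these points cannot all look alike, and sampling them reveals information about $Z$.

Grouping similar candidates and looking for distinguishable pairs follows Bakhtiari et al. (2025), who analyzed convex losses. We add a sharp count of such pairs and a truncation argument that makes the information proportional to the *probability* of a violation.

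### 5.2 Minimax Rates

**Corollary 1.** *Let the constraints lie in the unit ball of the Matérn-$\nu$ kernel ($\nu\ne1,2$) or the SE kernel ($\nu=\infty$). Suppose Assumption 1 holds, and put $\beta=\min\{\nu,2\}$.*

1. *With clipped feedback and $d>\beta$, the minimax expected hard CV is $\tilde\Theta(T^{1-\beta/d})$. The same holds with signed feedback if $\nu<2$.*
2. *With either feedback, polylogarithmic expected hard CV is possible if and only if $d\le\beta$.*

*Proof.* Theorem 2(a) gives the upper bounds. For $\nu>2$, Proposition 1 and Theorem 1 give the lower bounds.

For $\nu<2$, use the classical fixed instance (cf. Bull, 2011). Take a small constant multiple of $r^\nu(1-b((x-z)/r))$, where $b$ is a smooth bump supported in the unit ball with $b(0)=1$. Its Sobolev norm is bounded, it vanishes at $z$, and it is constant outside a ball of radius $r$. The last paragraph of the proof of Proposition 1 gives $\mathbb EV_T^+\gtrsim Tr^\nu$. □

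For $d\ge2\beta$ and clipped feedback, Theorem 2(b) thus attains the optimal violation exponent together with the unconstrained regret rate.

## 6 Constraints without a Common Feasible Point

We now drop Assumption 1, take $m=1$, and consider the *excess hard CV*

$$E_T=\sum_{t=1}^T[g^t(x_t)]^+-\min_{x\in\mathcal X}\sum_{t=1}^T[g^t(x)]^+.$$

**Assumption 4.** *For each $n\ge0$, the partial derivatives of order $n$ of all $g^t$ are bounded by a known constant depending on $n$.*

The SE ball satisfies this assumption, as do polynomials of bounded degree and coefficients.

**Theorem 3.** *Let $d\ge2$.*

*(a) For a rich class and signed feedback, every algorithm has $\mathbb EE_T=\tilde\Omega(T^{d/(d+2)})$ on some i.i.d. sequence.*

*(b) Under Assumption 4 and clipped feedback, for every $\epsilon>0$ some algorithm has $\mathbb EE_T=O_\epsilon(T^{d/(d+2)+\epsilon})$.*

*Proof.* See Section D of the Supplementary Material. □

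**Remark 2.** *$E_T$ is the regret on the penalized objective of Shi and Eryilmaz (2022) with zero reward and penalty $[\cdot]^+$. Suppose the fluctuations belong to the constraint itself and are not measurement errors. Theorem 3 then shows that their amplification by this penalty is unavoidable: for $d\ge3$, no inner algorithm restores the rate $\tilde O(\sqrt T)$.*

## 7 Conclusion

For time-varying constraints, the information gain of the kernel does not control hard CV. We found the minimax exponent under clipped feedback, the exact range of dimensions that allow polylogarithmic hard CV under either feedback, and the exponent of the excess hard CV for the SE kernel.

Several questions remain open. With signed feedback, $\nu>2$ and $d\ge3$, we only place the exponent of hard CV between $1-3/(d+1)$ and $1-2/d$. For $d<2\beta$, we do not determine the best hard CV compatible with optimal regret. Finally, our worst-case algorithms come from a game of exponential size and need an oblivious adversary.

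# Supplementary Material

## A Proof of Lemma 1

Part 1 is the chain rule for mutual information.

For part 2, there are finitely many deterministic policies, and a randomized policy is a mixture of them. By von Neumann's theorem, for each finite set of instances some mixture has loss at most $v$ on all of them. Compactness of the simplex gives one mixture that works for all instances.

For part 3, condition on $\mathcal H_{t-1}$. Put $\zeta_z=\mathbb E[f^t\mid Z=z]-\mathbb Ef^t$ and $\Sigma=\mathbb E[k_Z\otimes k_Z]$. The expected regret of the round is $\mathbb E\langle\zeta_Z,k_Z\rangle$. By Cauchy–Schwarz, its square is at most

$$\operatorname{tr}\big(T\Sigma(I+T\Sigma)^{-1}\big)\cdot\big(\mathbb E\,\zeta_Z(x_t)^2+4/T\big).$$

Pinsker's inequality gives $\mathbb E\,\zeta_Z(x_t)^2\le8I_t$.

To bound the trace, let $z_1,\dots,z_T$ be i.i.d. copies of $Z$ and put $A_s=I+\sum_{i<s}k_{z_i}\otimes k_{z_i}$. Using $\log(1+y)\ge y/2$ on $[0,1]$ and operator convexity of the inverse,

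$$\gamma_T\ge\tfrac12\sum_s\mathbb E\log\big(1+\langle k_{z_s},A_s^{-1}k_{z_s}\rangle\big)\ge\tfrac14\operatorname{tr}\big(T\Sigma(I+T\Sigma)^{-1}\big).$$

Each round therefore costs at most $4\sqrt{\gamma_T(2I_t+1/T)}$. Sum over $t$ using Jensen's inequality and part 1. □

## B Proof of Theorem 1

### B.1 The SE ball is rich

Rescale the coordinates so that the length scale is one. In one variable, the expansion $k(x,y)=e^{-x^2/2}e^{-y^2/2}\sum_n(xy)^n/n!$ shows that $e^{-x^2/2}\sum_np_nx^n$ has squared norm at most $\sum_np_n^2\,n!$. Put

$$w(x)=e^{-x^2/2}\sum_{n\le n_0}\frac{x^{2n}}{2^nn!}.$$

For some $n_0=O(\log T)$ we have $1-1/(dT)\le w\le1$ on the domain. Since $(2n)!\le4^n(n!)^2$, the squared norm of $x^jw$ is at most $(n_0+1)(2n_0+2)^2$ for $j\le2$. The kernel is a tensor product, so $w_T(x)=\prod_iw(x_i)$ has the required properties.

### B.2 Hiding a point

For $z\in\mathcal X\cap r\mathbb Z^d$, put $\varrho_z(x)=1+\|x-z\|/r$.

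**Lemma 2.** *Suppose a query $x$ returns a fresh sample from $P_{z,x}$ in environment $z$, and from $P_{\mathrm{ref},x}$ in a reference environment. Suppose that*

$$\mathrm{KL}(P_{z,x}\,\|\,P_{\mathrm{ref},x})\le\lambda\,\varrho_z(x)^{-d-1}.$$

*There is $c_0=c_0(d)>0$ with the following property. If $K$ is fixed, $r$ is small enough and $\lambda Tr^d\le c_0$, then for every algorithm some $z$ satisfies $\mathbb E_z\#\{t:\|x_t-z\|>Kr\}\ge T/4$.*

*Proof.* There are at least $r^{-d}$ points $z$, and $\sum_z\varrho_z(x)^{-d-1}\le C_1(d)$ for every $x$. By averaging and Markov's inequality, for some $z$ the event

$$\mathcal E=\Big\{\sum_t\varrho_z(x_t)^{-d-1}\le4C_1Tr^d\Big\}$$

has reference probability at least $3/4$.

Halt the run, before the observation is made, as soon as the partial sum exceeds this threshold. Then $\mathcal E$ is the event that the run never halts. By the chain rule, the divergence between the two halted transcripts is at most $4C_1\lambda Tr^d$, which is at most $1/8$ for $c_0=1/(32C_1)$. Pinsker's inequality gives $\mathbb P_z(\mathcal E)\ge1/2$.

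On $\mathcal E$, at most $4C_1(1+K)^{d+1}Tr^d\le T/2$ queries lie within distance $Kr$ of $z$. □

### B.3 Random slabs

Define the Prouhet–Thue–Morse functions

$$\psi_0=\mathbf 1_{[-1,1)},\qquad\psi_{i+1}(v)=\psi_i(v)-\psi_i(v-2^{i+1}),\qquad\psi=\psi_{d+1}.$$

The two terms in the recursion have disjoint supports. Hence $|\psi|\le1$, $\psi=1$ on $[-1,1)$, and $\psi$ vanishes outside $[-1,2^{d+2})$. Each step adds one vanishing moment, so $\int\psi P=0$ for every polynomial $P$ of degree at most $d$.

Let $\theta$ have a smooth radial density supported in the unit ball. Its projection $\xi$ on any unit vector has the same smooth density $q$, supported in $[-1,1]$. Let $b$ be independent and uniform on $[-L,L]$, where $L=2\sqrt d+1$. Put

$$u(x)=b-\langle\theta,x\rangle,$$

and call the law of this affine function $\mu_{\mathrm{ref}}$.

Assume $2^{d+2}r\le1$. Let $\mu_z$ have density $1-\psi(u(z)/r)$ with respect to $\mu_{\mathrm{ref}}$. This is a probability law: given $\theta$, the variable $u(z)$ is uniform on an interval containing $[-1,1]$, and $\int\psi=0$. Under $\mu_z$ we have $|u(z)|\ge r$ almost surely.

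Fix $x$, and write $\rho=\|x-z\|$ and $\varrho=\varrho_z(x)$. Since $u(z)=u(x)+\langle\theta,x-z\rangle$, the density of $u(x)$ under $\mu_z$ equals its reference density minus

$$\varepsilon(y)=\frac1{2L}\,\mathbb E\,\psi\Big(\frac{y+\rho\xi}r\Big).$$

This function vanishes unless $|y|\le\rho+2^{d+2}r\le\sqrt d+1$. On that range the reference density equals $1/(2L)$. For $\rho>0$,

$$\varepsilon(y)=\frac r{2L\rho}\int\psi(v)\,q\Big(\frac{rv-y}\rho\Big)\,dv.$$

Subtracting the degree-$d$ Taylor polynomial in $v$ of the second factor gives $|\varepsilon|\lesssim(r/\rho)^{d+2}$. Together with $|\varepsilon|\le1/(2L)$, this yields

$$|\varepsilon(y)|\le C\varrho^{-d-2}\,\mathbf 1\{|y|\le Cr\varrho\}.\tag{2}$$

### B.4 Completing the proof

In environment $z$, draw $u\sim\mu_z$ independently in each round and set $g=r^2-u^2$. This is a quadratic with bounded coefficients, and $g(z)\le0$.

The observation is a function of $u(x)$. Bounding KL divergence by $\chi^2$ divergence and using (2),

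$$\mathrm{KL}(P_{z,x}\,\|\,P_{\mathrm{ref},x})\le2L\int\varepsilon^2\lesssim r\varrho^{-2d-3}.$$

By (2), there is a constant $K$ such that for $\rho>Kr$ the density of $u(x)$ is at least $1/(4L)$ on $[-r,r]$. For such $x$ we have $\mathbb E_z[g(x)]^+\ge r^3/(3L)$.

Take $r$ to be a small constant times $T^{-1/(d+1)}$. Lemma 2 applies with $\lambda=O(r)$ and gives $\mathbb E_zV_T^+\gtrsim Tr^3\gtrsim T^{1-3/(d+1)}$. □

## C Proof of Theorem 2

### C.1 A finite game

Put $\tau=1/(4(d+2)T)$. Choose a grid $\mathcal Z$ with $\log|\mathcal Z|=O(\log T)$ such that every $x$ has a grid point $z$ with $\|x-z\|+\|x-z\|^\beta<\tau$. For part (b), also require $\|k_x-k_z\|_k\le1/T$. The target $Z$ is such a grid point for $x^*$. In part (a), any common feasible point may serve as $x^*$.

The player rounds its observation down to $\tilde c^t=\tau\lfloor c^t/\tau\rfloor$. In part (b), it also rounds the observed reward at random to $\pm2$, preserving the mean. Applying (1) at $Z$ with $y=x^*$ gives $c^t(Z)<\tau$. Therefore

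$$\tilde c^t(Z)=0,\qquad V_T^+\le1+\sum_t\tilde c^t(x_t).$$

### C.2 A geometric lemma

The next lemma adapts the packing argument used to approximate convex bodies by polytopes (Dudley, 1974).

**Lemma 3.** *For $\epsilon\in(0,1]$ there is a positive integer $N\lesssim\epsilon^{-d/\beta}$ with the following property. Take more than $N$ points $z_l\in\mathcal X$, possibly repeated, and any real numbers $w_l$. Then there are an index $j$ and convex weights $(\alpha_l)_{l\ne j}$, at most $d+2$ of them nonzero, such that every $c$ satisfying (1) obeys*

$$c(z_j)-w_j\le\sum_{l\ne j}\alpha_l\,(c(z_l)-w_l)+\epsilon.$$

*Proof.* By (1) at $z_j$, it suffices to find $j$ and $\alpha$ with

$$\Big\|\sum_l\alpha_l(z_j-z_l)\Big\|+\sum_l\alpha_l\big(\|z_j-z_l\|^\beta+w_l-w_j\big)\le\epsilon.$$

Carathéodory's theorem in $\mathbb R^{d+1}$ then reduces the support to $d+2$ indices.

Suppose no such $j$ and $\alpha$ exist. By the minimax theorem, for each $j$ there is $v_j$ with $\|v_j\|\le1$ and

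$$\langle v_j,z_j-z_l\rangle+\|z_j-z_l\|^\beta+w_l-w_j>\epsilon\quad\text{for all }l\ne j.$$

Put $M=(\epsilon/2)^{1-2/\beta}\ge1$, so that $y^\beta\le\epsilon/2+My^2$ for $y\ge0$. Adding the inequalities for $(j,l)$ and $(l,j)$ gives

$$\langle v_j-v_l+2M(z_j-z_l),\,z_j-z_l\rangle>\epsilon.$$

Since $\|a+b\|^2\ge4\langle a,b\rangle$, the points $v_j+3Mz_j$ are more than $2\sqrt{M\epsilon}$ apart. They lie in a ball of radius $4M\sqrt d$. Their number is thus at most $(1+4\sqrt{dM/\epsilon})^d\lesssim\epsilon^{-d/\beta}$, and we take $N$ to be the integer part of this bound. □

### C.3 Information gained in one round

Fix a prior, a round and a history, and drop the index $t$. All probabilities in this subsection are posterior probabilities, and $Z'$ is an independent copy of $Z$.

Let $P_x$ be the law of $\tilde c(x)$, and let $Q_{z,x}$ be its law given $Z=z$. Define

$$D(z,x)=\sum_y\Big(\sqrt{Q_{z,x}(y)}-\sqrt{P_x(y)}\Big)^2.$$

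The action is independent of the instance given the history, and KL divergence dominates squared Hellinger distance. Hence every policy satisfies

$$I_t\ge\mathbb E\,D(Z,x_t).\tag{3}$$

For a function $0\le\varphi\le B$, the triangle inequality in $\ell^2$ gives

$$\Big|\sqrt{Q_{z,x}\varphi}-\sqrt{P_x\varphi}\Big|\le\sqrt{B\,D(z,x)},\tag{4}$$

where $P\varphi$ denotes the mean of $\varphi$ under $P$.

**Lemma 4.** *Let $\Delta\in[1/T,1]$. The grid splits into one light class and $O(\log^2T)$ heavy classes with the following properties. On the light class, $\mathbb E\tilde c(x)\lesssim\Delta\log T$. Each heavy class $U$ has parameters $h\in[\Delta,1]$ and $a\lesssim h$ such that $\mathbb E\tilde c(x)\lesssim a\log T$ on $U$. If $\mathbb P(Z\in U)>0$, then also*

$$\mathbb E[D(Z,Z')\mid Z,Z'\in U]\gtrsim a\,h^{d/\beta-1}.\tag{5}$$

*Proof.* Put $\eta=1/(5(d+2)^2)$ and $F_x(y)=\mathbb P(\tilde c(x)>y)$.

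**Step 1: the classes.** Let $h=h(x)$ maximize $hF_x(h)$ over the $O(\log T)$ levels $\Delta,2\Delta,4\Delta,\dots$ that are at most $1$. Call the maximum $s(x)$. Then

$$\mathbb E\tilde c(x)=\int_0^1F_x\le\Delta+O(\log T)\,s(x).$$

Call $x$ light if $s(x)\le\Delta$.

For any other $x$, put $b_n=2^nhF_x(2^nh)$, so that $b_n\le b_0=s(x)$ for all $n\ge0$. Some $n\le n_0=\lceil4/\eta^2\rceil$ satisfies $b_n\le\frac\eta2\sum_{i\le n}b_i$. Otherwise all of $b_0,\dots,b_{n_0}$ would exceed $\eta b_0/2$, and then $b_{n_0}>(n_0+1)\eta^2b_0/4>b_0$.

For such an $n$, set $\bar h=2^nh\lesssim h$ and

$$\varphi(y)=[\min\{y,\bar h\}-h/2]^+,\qquad\chi(y)=\bar h\,\mathbf 1\{y>\bar h\}.$$

We have $P_x\varphi=\int_{h/2}^{\bar h}F_x\ge\frac12\sum_{i\le n}b_i$ and $P_x\chi=b_n$. Hence

$$s(x)/2\le P_x\varphi\le\min\{\bar h,1\},\qquad P_x\chi\le\eta\,P_x\varphi.$$

Group together the points that share $h$, $\bar h$, and the integer power $a$ of $1+\eta$ with $a\le P_x\varphi<(1+\eta)a$. This gives $O(\log^2T)$ classes and proves everything except (5).

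**Step 2: one informative pair.** Fix a heavy class $U$. Take $N$ from Lemma 3 with $\epsilon=h/(4(d+2))$. Consider $N+1$ points $z_l\in U$ in the support of $Z$. We claim that some ordered pair $i\ne l$ is *informative*, meaning that $D(z_i,z_l)\ge\eta^2a/\bar h$.

Apply Lemma 3 with $w_l=0$. Let $i$ have the largest weight, so $\alpha_i\ge1/(d+2)$. Let $S$ consist of the other indices of positive weight, so $|S|\le d+1$.

On the event $Z=z_i$ we have $\tilde c(z_i)=0$. Since $\epsilon+\tau\le\alpha_ih/2$, on this event

$$\tilde c(z_j)-h/2\le\sum_{l\in S}\alpha_l\,(\tilde c(z_l)-h/2).$$

By treating separately the case where some $\tilde c(z_l)$ exceeds $\bar h$, we obtain

$$\varphi(\tilde c(z_j))\le\sum_{l\in S}\alpha_l\,\varphi(\tilde c(z_l))+\sum_{l\in S}\chi(\tilde c(z_l)).\tag{6}$$

Suppose no pair is informative. Then (4) with $B=\bar h$ gives, for every $l\ne i$,

$$(1-2\eta)a\le Q_{z_i,z_l}\varphi\le(1+5\eta)a,\qquad Q_{z_i,z_l}\chi\le3\eta a.$$

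Taking the expectation of (6) given $Z=z_i$ yields

$$1-2\eta\le1-\frac1{d+2}+5\eta+3(d+1)\eta.$$

This says $1/(d+2)\le(3d+10)\eta$, which is false for our choice of $\eta$. The claim follows.

**Step 3: many informative pairs.** Draw $2N$ independent points from the law of $Z$ conditioned on $U$. Find an informative pair, delete one of its indices, and repeat while more than $N$ indices remain. This produces $N$ distinct informative pairs among fewer than $4N^2$ ordered pairs.

By exchangeability, a fixed pair is informative with probability at least $1/(4N)$. So the left side of (5) is at least $\eta^2a/(4N\bar h)\gtrsim a\,h^{d/\beta-1}$. □

### C.4 Completing the proof

Set $\Delta=T^{-\min\{1,\beta/d\}}$. Write $\pi_U=\mathbb P(Z\in U\mid\mathcal H_{t-1})$ and $Y_t=\tilde c^t(x_t)$.

**Part (a).** In each round, select the class $U$ with the largest $\pi_U$, and draw $x_t$ from the posterior of $Z$ conditioned on $U$. Then $\pi_U\gtrsim1/\log^2T$. If $U$ is heavy, (3) and (5) give $I_t\gtrsim\pi_U\,a\,h^{d/\beta-1}$. Whether $U$ is light or heavy,

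$$\mathbb E[Y_t\mid\mathcal H_{t-1}]\lesssim\Delta\log T+\Delta^{-[d/\beta-1]^+}(\log^3T)\,I_t.$$

By Lemma 1(1), $\mathbb E\sum_tY_t\lesssim T^{[1-\beta/d]^+}\log^4T$ under every prior. Lemma 1(2) proves part (a).

**Part (b).** Run Algorithm 1. By (3), (5) and $a_U\lesssim h_U$,

$$I_t\gtrsim\sum_{U\text{ heavy}}(\pi_Ua_U)^2\,h_U^{d/\beta-2}.$$

Cauchy–Schwarz over the $O(\log^2T)$ classes gives

$$\mathbb E[Y_t\mid\mathcal H_{t-1}]\lesssim\Delta\log T+(\log^2T)\sqrt{\Delta^{-[d/\beta-2]^+}I_t}.$$

Now use Lemma 1(1) and $Y_t\le1$. They give a number

$$\bar V=O\big(T^{\max\{1/2,\,1-\beta/d\}}\log^{5/2}T\big),$$

independent of the prior, such that $\mathbb E[\sum_{s\ge t}Y_s\mid\mathcal H_t]\le\bar V$ for all $t$.

The classical energy inequality turns this into a moment bound. Each $Y_t$ is determined by $\mathcal H_t$, so successive conditioning gives

$$\mathbb E\Big(\sum_tY_t\Big)^n\le n!\;\mathbb E\sum_{t_1\le\dots\le t_n}Y_{t_1}\cdots Y_{t_n}\le n!\,\bar V^n.$$

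Hence $\mathbb E\exp(\sum_tY_t/(2\bar V))\le2$.

We combine the two metrics through an exponential penalty, in the spirit of Shi and Eryilmaz (2022) and Sinha and Vaze (2024). Let $\bar R$ be the smaller of $2T$ and the bound in Lemma 1(3). Under every prior, Algorithm 1 satisfies

$$\mathbb E\Big[\sum_t\big(f^t(Z)-f^t(x_t)\big)+\exp\Big(\frac1{2\bar V}\sum_tY_t\Big)\Big]\le\bar R+2.$$

By Lemma 1(2), one randomized policy satisfies this inequality on every instance.

The exponential is positive and the grid costs at most $1$, so $\mathbb ER_T\le\bar R+3$. The first sum is at least $-2T$, so the exponential has mean at most $4T+2$. By Markov's inequality,

$$V_T^+\le1+2\bar V\log\frac{4T+2}\delta$$

with probability at least $1-\delta$. □

## D Proof of Theorem 3

### D.1 The lower bound

The factor $w_T$ changes $E_T$ by $O(1)$, and $a_T$ rescales it. It again suffices to use bounded quadratics. We keep the notation of Section B.3 and put $\sigma^2=\mathbb E\xi^2$.

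In each round, choose $g$ uniformly from three options:

1. the affine function $u$, drawn from $\mu_z$ (or from $\mu_{\mathrm{ref}}$ in the reference environment);
2. the nonnegative function $\sigma^2(d-\|x\|^2)/(4L)$;
3. a random constant with density proportional to $r/(r^2+y^2)$ on $[-L,L]$.

Under $\mu_{\mathrm{ref}}$ we have $\mathbb E[u(x)]^+=(L^2+\sigma^2\|x\|^2)/(4L)$. The second option cancels the dependence on $x$, so $\mathbb E[g(x)]^+$ is constant in the reference environment. In environment $z$, it equals this constant minus

$$\frac{r^2}{6L}\,\mathbb E\,\Psi(\rho\xi/r),\qquad\text{where }\Psi(y)=\int\psi(v)[v-y]^+\,dv.$$

Since $\psi$ annihilates linear functions, also $\Psi(y)=\int\psi(v)[y-v]^+dv$. Thus $\Psi$ is bounded and compactly supported, and $\Psi(0)=1/2$.

The density of $\xi$ is bounded, so for a suitable constant $K$ we have $|\mathbb E\Psi(\rho\xi/r)|\le1/4$ whenever $\rho>Kr$. At such a point, the mean violation exceeds its value at $z$ by at least $r^2/(24L)$. It therefore exceeds its minimum over $\mathcal X$ by at least as much.

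The third option gives the reference observation a density $\gtrsim r/(r^2+y^2)$ on the support of $\varepsilon$. By (2),

$$\mathrm{KL}(P_{z,x}\,\|\,P_{\mathrm{ref},x})\lesssim\int\varepsilon(y)^2\,\frac{r^2+y^2}r\,dy\lesssim r^2\varrho^{-2d-1}.$$

Take $r$ to be a small constant times $T^{-1/(d+2)}$. Lemma 2 applies with $\lambda=O(r^2)$ and gives $\mathbb E_zE_T\gtrsim Tr^2\gtrsim T^{d/(d+2)}$. □

### D.2 The upper bound

Rescale so that Assumption 3 holds with $\beta=2$. Use the grid and rounding of Section C.1, and let $Z$ minimize $\sum_tc^t$ on the grid. By (1), this restriction costs at most $1$. Fix an integer $n>d/\epsilon$, put $\Delta=T^{-2/(d+2)}$, and run Algorithm 1. Constants may now depend on $n$.

Fix a round and a history, and define

$$\Gamma_z(x)=\mathbb E[c(x)\mid Z=z]-\mathbb Ec(x).$$

The expected excess in this round is $\mathbb E[-\Gamma_Z(Z)]$. For the levels $h=\Delta,2\Delta,\dots$ that are at most $1$, put $U_h=\{z:h<-\Gamma_z(z)\le2h\}$. We will show that

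$$\mathbb E[D(Z,Z')\mid Z,Z'\in U_h]\gtrsim\frac{h^{1+d/2}}{T^{d/n}\log^2T}.\tag{7}$$

**Step 1: a matching.** Take $N\lesssim h^{-d/2}$ from Lemma 3 with tolerance $\epsilon_0=h/(3(d+2))$. Given more than $N$ points of $U_h$, apply the lemma with $w_l=\mathbb Ec(z_l)$, and let $i$ have the largest weight. Taking expectations given $Z=z_i$,

$$\Gamma_{z_i}(z_j)\le\sum_{l\ne i,j}\alpha_l\,\Gamma_{z_i}(z_l)-2\epsilon_0.$$

So $|\Gamma_{z_i}(z_l)|\ge\epsilon_0$ for some $l\ne i$.

Draw $3N$ independent points from the law of $Z$ conditioned on $U_h$. Repeatedly removing both members of such a pair gives disjoint pairs $(i_p,l_p)$, $p=1,\dots,N$. The matrix $M_{pp'}=\Gamma_{z_{i_p}}(z_{l_{p'}})$ then satisfies

$$\sum_p|M_{pp}|\gtrsim Nh.$$

Put $S=\sum_{i\ne l}D(z_i,z_l)$, where the sum runs over the $3N$ points.

**Step 2: splitting the positive part by scale.** Let $s_0$ be the power of two in $(\sqrt h/2,\sqrt h]$. Let $\omega$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $y\le1$,

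$$[y]^+=[y]^+\big(1-\omega(y/s_0)\big)+\sum_{s=s_0,2s_0,\dots,1/2}y\,\big(\omega(y/s)-\omega(y/(2s))\big).$$

Assign the scale $s=s_0$ to the first term. Each of these $O(\log T)$ terms $\varphi$ vanishes for $y\le0$, is $O(1)$-Lipschitz, and takes values in $[0,4s]$.

Accordingly $M=\sum_\varphi M^\varphi$, where $M^\varphi$ is defined with $\varphi(c)=\varphi(g)$ in place of $c$. Total variation distance is at most $\sqrt D$, and rounding changes $\varphi(c)$ by $O(1/T)$. Therefore

$$\|M^\varphi\|_F\lesssim s\sqrt S+N/T.$$

**Step 3: low rank.** For each smooth term, the derivatives of order $n$ of $\varphi\circ g$ are $O(s^{1-n})$. So $\varphi\circ g$ is within $O(1/T)$ of a piecewise polynomial of degree less than $n$, on a fixed partition into cubes of side about $sT^{-1/n}$.

It follows that $M^\varphi$ is entrywise within $O(1/T)$ of a matrix of rank at most $\min\{N,Cs^{-d}T^{d/n}\}$. The same rank bound holds for the first term, because $N\lesssim s_0^{-d}$.

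Every square matrix satisfies $\sum_p|A_{pp}|\le\sqrt{\operatorname{rank}A}\,\|A\|_F$. Since $d\ge2$, we also have $s^{1-d/2}\lesssim h^{1/2-d/4}$ for all scales. Summing over the terms gives

$$Nh\lesssim\Big(T^{d/(2n)}h^{1/2-d/4}\sqrt S+N^{3/2}/T\Big)\log T.$$

The second contribution is $o(Nh)$, because $h^{1+d/4}\ge T^{-3/4}$. Hence $S/N^2$ is at least a constant times the right side of (7). Taking expectations proves (7).

**Step 4: summation.** By (3) and (7),

$$h\,\mathbb P(Z\in U_h)\lesssim T^{d/(2n)}\Delta^{1/2-d/4}(\log T)\sqrt{I_t}.$$

The expected excess in the round is at most $\Delta+2\sum_hh\,\mathbb P(Z\in U_h)$. By Lemma 1(1), under every prior,

$$\mathbb EE_T\lesssim\Delta T+T^{d/(2n)}\Delta^{1/2-d/4}\sqrt T\,\log^{5/2}T\lesssim T^{d/(d+2)+\epsilon}.$$

Lemma 1(2) gives one algorithm with this bound on every sequence. □
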